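# Location-Scale Mixtures of Radial Beta Kernels; Sharp Approximation and Estimation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeevi and Meir bounded the squared Hellinger risk of an $n$-component location-scale mixture, fitted to $N$ observations in $\mathbb R^d$, by an approximation term $O(1/n)$ and an asymptotic estimation term $O(nd/N)$. We determine the worst-case order of both terms for the kernels $(1-|x|^2)_+^p$, with fixed integers $p\ge1$ and $d\ge2$. Locations lie in a ball, scales lie in a compact interval away from zero, and a known uniform background keeps the densities positive. Over all mixtures of the kernel, the approximation error has order $n^{-1-(2p+1)/d}$. For $n\ge\lfloor p/2\rfloor+2$, the minimax risk over $n$-component mixtures has order
$$\frac1N\min\left\{n\log(n\log N),\ (N\log N)^{d/(2d+2p+1)}\right\},$$
uniformly in $n$ and $N$, and maximum likelihood attains it. The logarithm in the second expression is caused by the scale parameter, and is absent when the scale is known.

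## 1 Introduction

The error of a finite mixture estimator has two sources: the limited number $n$ of components and the limited number $N$ of observations. Zeevi and Meir [22] studied both for convex combinations of translates and dilates of one kernel, with scales bounded below. For positive targets in the closure of the model they obtained the bound $O(1/n)+O(nd/N)$, and from it the choice $n\asymp\sqrt N$. They noted that their second term lacks the factor $\log N$ found in Barron's bound for neural networks [2]. Their argument is asymptotic, with the target and $n$ held fixed. We ask what the two terms become when they are required to be both uniform and sharp.

Several uniform bounds have been proved since. Li and Barron [13] obtained $O(1/n+n\log N/N)$, and Rakhlin, Panchenko and Mukherjee [17] obtained $O(1/n+1/\sqrt N)$. The strongest general results we know are those of Siegel and Xu [19], for families with $q$ parameters and smoothness $s$ in $L_2$. They give squared approximation error $O(n^{-1-2s/q})$ with signed coefficients, and an entropy bound which, with [21], gives risk $O(N^{-(q+2s)/(2q+2s)})$. For a location-scale family, $q=d+1$. Nguyen *et al.* [15] treat smooth targets, for which the scale must shrink. For smooth location mixtures, Gassiat and van Handel [8] proved a local entropy bound without logarithms at a fixed target. Doss *et al.* [6] removed the logarithm uniformly for Gaussian location mixtures with fixed $n$.

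We give matching upper and lower bounds for the radial beta kernels $(1-|x|^2)_+^p$, with integer $p\geq1$ and $d\ge2$, in the compact and positive model of section 2. The case $p=1$ is the multivariate Epanechnikov kernel proposed in [22]. For this kernel in the plane, the best of the bounds above are $n^{-2}$ for approximation and $N^{-2/3}$ for the risk over all mixtures. We show that the true orders are
$$n^{-5/2}\qquad\text{and}\qquad N^{-5/7}(\log N)^{2/7}.$$
We also find the minimax risk over $n$-component mixtures for every $n\ge\lfloor p/2\rfloor+2$. Barron's full factor $\log N$ turns out to be necessary over a polynomial range of $n$.

The main new ingredient is a packing of the model (Lemma 4.1). It uses the fact that dilates of a kernel with a spherical edge decorrelate at high frequencies. Their convex hull is then as large as the random polytopes of Gluskin [9], which we prove using random weights of the kind found in multiplicative chaos [11]. Our upper bounds for general kernels adapt known devices: rounding to a vertex [3], exact matching of a low-rank part [10], and the splitting of a convex hull in [5]. The appearance of $d$ in place of $d+1$ has a precedent in the discrepancy upper bound of [14]. Iterated logarithms arise in a similar way in shape-constrained spline regression [7, 18].

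Section 2 defines the model and section 3 collects preliminary lemmas. Section 4 states the theorems and constructs the packing. Section 5 describes a way to compute an optimal estimator, and section 6 discusses the scope of the results. The remaining proofs are in the appendices.

## 2 Definitions, Notation and Statement of the Problem

Fix $r_0>0$ and $0<\tau<\tau'$, and let
$$\Theta=\{\theta=(\mu,\sigma):\ \mu\in\mathbb R^d,\ |\mu|\le r_0,\ \tau\le\sigma\le\tau'\}.$$
A *kernel* is a Hölder continuous, compactly supported function $K\ge0$ with $0<\int K<1$. Put $K_\theta(x)=\sigma^{-d}K((x-\mu)/\sigma)$, and let $X$ be a compact set containing the supports of all the $K_\theta$. For any family $u_\theta$ and measure $G$ on $\Theta$ we write $u_G=\int u_\theta\,dG(\theta)$.

The analysis in [22] requires densities bounded below on $X$. We meet this requirement with the background $\eta=(1-\int K)/|X|$. For a probability measure $G$, define the density
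$$f_G=\eta+K_G\quad\text{on }X.$$
The class $\mathcal G_n$ consists of the $f_G$ for which $G$ has at most $n$ atoms. The class $\bar{\mathcal G}$ of all $f_G$ is the closure of $\bigcup_n\mathcal G_n$, called the *information closure* in [22].

Let $\mathcal F\supset\bar{\mathcal G}$ be the class of densities on $X$ with values in a fixed interval $[\eta,B]$. Positive constants $c,C$ may change from line to line. They depend on $d,K,\Theta,X,B$, but never on $n$, $N$ or the target. We write $\|\cdot\|$ for the $L_2$ norm and $\mathcal N(\cdot,\varepsilon)$ for $L_2$ covering numbers. On $\mathcal F$, the Hellinger distance and the Kullback-Leibler divergence satisfy
$$d_H^2(f,g)\asymp D(f\|g)\asymp\|f-g\|^2. \tag{1}$$

A kernel has *smoothness* $s>0$ if $\int_{|\xi|>\lambda}|\hat K(\xi)|^2d\xi\le C\lambda^{-2s}$ for all $\lambda>0$. A *beta kernel* is $K(x)=c(1-|x|^2)_+^p$ with real $p\ge1$. It has smoothness $s=p+1/2$, because the Bessel asymptotics give, for a constant $\vartheta$,
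$$\hat K(\xi)=c|\xi|^{-d/2-p}J_{d/2+p}(|\xi|)=c'|\xi|^{-s-d/2}\left(\cos(|\xi|-\vartheta)+O(1/|\xi|)\right). \tag{2}$$
For beta kernels, $s$ always denotes $p+1/2$.

Given $N\ge3$ independent observations from $f$, let $\hat f_{n,N}$ maximize the likelihood over $\mathcal G_n$. We seek the orders of the approximation error and the minimax risk,
$$A_n(f)=\min_{g\in\mathcal G_n}d_H^2(f,g),\qquad R_N(\mathcal H)=\inf_{\hat f}\sup_{f\in\mathcal H}\mathrm E\,d_H^2(f,\hat f),$$
where the infimum is over all estimators. Two sequences will recur:
$$M_N=(N\log N)^{d/(2d+2s)},\qquad \delta_M=M^{-s/d}\sqrt{\frac{\log M}{M}}.$$

## 3 Preliminaries

We begin with two standard facts; see [16] and [21]. The second uses (1).

**Lemma 3.1 (Maurey)** *Let $\|u_\theta\|\le b$ for all $\theta$, and let $G$ be a probability measure. For every $k\ge1$ there are $\theta_1,\dots,\theta_k$ with $\|u_G-k^{-1}\sum_iu_{\theta_i}\|\le b/\sqrt k$.*

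**Lemma 3.2 (Fano)** *There is $c_0>0$ with the following property. If $\mathcal H\subset\mathcal F$ contains at least $e^H\ge4$ densities whose pairwise $L_2$ distances lie in $[\varepsilon,\rho]$, and $N\rho^2\le c_0H$, then $R_N(\mathcal H)\ge c\varepsilon^2$.*

The next lemma is the usual peeling argument. Here $P$ and $P_N$ denote the true and empirical expectations.

**Lemma 3.3** *Let $f\in\mathcal F$, $g_0\in\mathcal H\subset\bar{\mathcal G}$ and $H\ge1$. Suppose that for all $\rho\ge\sqrt{H/N}$,*
$$\Omega(\rho):=\mathrm E\sup_{g\in\mathcal H,\ \|g-g_0\|\le\rho}\left|(P_N-P)\log\frac g{g_0}\right|\le C\rho\sqrt{\frac HN}. \tag{3}$$
*Then every estimator $\hat f\in\mathcal H$ with $P_N\log\hat f\ge P_N\log g_0-H/N$ satisfies $\mathrm E\|\hat f-f\|^2\le C(\|f-g_0\|^2+H/N)$.*

**Proof:** Let $\rho^2\ge C_1(\|f-g_0\|^2+H/N)$ with $C_1$ large. If $\rho/2<\|\hat f-g_0\|\le\rho$, then by (1)
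$$(P_N-P)\log(\hat f/g_0)\ge D(f\|\hat f)-D(f\|g_0)-H/N\ge c\rho^2 .$$
The functions in (3) are bounded and have variance at most $C\rho^2$. By Lemma B.1 the event therefore has probability at most $e^{-cN\rho^2}$. Sum over dyadic $\rho$. $\square$

Although the family $K_\theta$ has $d+1$ parameters, its members are functions of only $d$ variables. The next two lemmas use this. They hold for every kernel of smoothness $s$.

**Lemma 3.4** *For each integer $M\ge1$ there is a linear operator $T_M$ of rank at most $M$, with norm at most $C$ on $L_2(X)$ and on $L_\infty(X)$, such that $h_\theta=K_\theta-T_MK_\theta$ satisfies $\|h_\theta\|\le CM^{-s/d}$ for all $\theta$.*

**Proof:** Enclose $X$ in the interior of a cube. Let $\hat\varphi$ be real, even, smooth, compactly supported and equal to one near the origin. Put $\lambda=cM^{1/d}$. To define $T_Mu$, extend $u$ by zero to the cube and then periodically, convolve with $\lambda^d\varphi(\lambda\,\cdot)$, and restrict to $X$. For small $c$ at most $M$ frequencies survive, and the norm bounds follow from Young's inequality.

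The central copy of $K_\theta$ is reproduced with error $O(\lambda^{-s})$, by Plancherel's theorem. The other copies lie at positive distance from $X$, so their total contribution decays faster than any power of $\lambda$. $\square$

Note that $h_\theta$ is bounded, and Hölder continuous in $\theta$ in the supremum norm, uniformly in $M$.

**Lemma 3.5** *For $M\ge2$, $\ \log\mathcal N(\bar{\mathcal G},C\delta_M)\le CM$.*

**Proof:** By Lemma 3.1, each $h_G$ is within $C\delta_M$ of an average of $\lceil M/\log M\rceil$ functions $h_\theta$. Their parameters may be rounded to a net of $M^C$ points, which leaves $e^{CM}$ possible averages. Thus $\bar{\mathcal G}$ lies within $C_1\delta_M$ of a union of $e^{CM}$ translates of the range of $T_M$.

Since $\delta_{M/2}\le C\delta_M$, the volume bound in dimension $M$ covers the part of $\bar{\mathcal G}$ in any ball of radius $2C_1\delta_{M/2}$ by $e^{CM}$ balls of radius $2C_1\delta_M$. Induction proves the lemma for powers of two, and the general case follows. $\square$

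## 4 Main Results

The first theorem replaces the term $O(1/n)$ of [22].

**Theorem 4.1 (Approximation error)** *Let $d\ge1$.*

*(a) If $K$ has smoothness $s$, then $A_n(f)\le Cn^{-1-2s/d}$ for all $f\in\bar{\mathcal G}$ and all $n$.*

*(b) If $K$ is a beta kernel, there is one $f\in\bar{\mathcal G}$ with $A_n(f)\ge cn^{-1-2s/d}$ for all $n$.*

The second concerns the total error.

**Theorem 4.2 (Total error)**

*(a) If $d\ge1$ and $K$ has smoothness $s$, then for all $f\in\mathcal F$ and all $n$,*
$$\mathrm E\,d_H^2(f,\hat f_{n,N})\le C\left(A_n(f)+M_N/N\right).$$

*(b) If $d\ge2$ and $K$ is a beta kernel, then $R_N(\bar{\mathcal G})\asymp M_N/N$, and*
$$\sup_{f\in\bar{\mathcal G}}\mathrm E\,d_H^2(f,\hat f_{n,N})\asymp n^{-1-2s/d}+N^{-\frac{d+2s}{2d+2s}}(\log N)^{\frac d{2d+2s}}. \tag{4}$$
*No estimator with values in $\mathcal G_n$ has worst-case risk of smaller order.*

The third replaces the term $O(nd/N)$.

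**Theorem 4.3 (Estimation error)** *Let $d\ge2$ and let $K$ be a beta kernel with integer $p$. For all $n\ge\lfloor p/2\rfloor+2$ and $N\ge3$,*
$$R_N(\mathcal G_n)\asymp\frac{\min\{n\log(n\log N),\ M_N\}}{N}. \tag{5}$$
*Moreover, $\mathrm E\,d_H^2(f,\hat f_{n,N})\le C\left(A_n(f)+R_N(\mathcal G_n)\right)$ for every $f\in\mathcal F$.*

The proofs are in Appendix A. The central step is the following lemma. It shows that Lemma 3.5 is sharp, and that about $M/\log M$ components suffice to produce local entropy of order $M$.

**Lemma 4.1 (Packing)** *Let $d\ge2$ and let $K$ be a beta kernel. For every large integer $M$ there are $k\le CM/\log M$ and at least $e^{cM}$ densities in $\mathcal G_k$ whose pairwise $L_2$ distances lie in $[c\delta_M,C\delta_M]$.*

**Proof:** Put $\lambda=M^{1/d}$. Fix a nonzero, real, smooth radial function $\chi$ supported in $1<|\xi|<2$, and let $S$ be the Fourier multiplier $\chi(\xi/\lambda)$ on $L_2(\mathbb R^d)$. Define
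$$\psi_\theta=c_1\lambda^sSK_\theta,\qquad \kappa(\theta,\theta')=\langle\psi_\theta,\psi_{\theta'}\rangle,$$
with the constant $c_1$ chosen so that $\|\psi_\theta\|\le1$. Let $\pi$ be the uniform distribution on $\Theta$.

*Step 1: different scales decorrelate.* By (2) and the substitution $\xi=\lambda\zeta$,
$$\kappa(\theta,\theta')=\frac{c}{(\sigma\sigma')^{s+d/2}}\int a(\zeta)e^{i\lambda\zeta\cdot(\mu-\mu')}\Big[\cos\big(\lambda(\sigma-\sigma')|\zeta|\big)+\cos\big(\lambda(\sigma+\sigma')|\zeta|-2\vartheta\big)\Big]d\zeta+O(1/\lambda),$$
where $a(\zeta)=\chi(\zeta)^2|\zeta|^{-2s-d}$. For $|t|\ge1$ and all $y$ we have the dispersive estimate
$$\left|\int a(\zeta)e^{i(y\cdot\zeta+t|\zeta|)}d\zeta\right|\le C|t|^{-1/2}.$$
Indeed, if $|y|\le|t|/2$, a radial integration by parts gives $O(1/|t|)$. Otherwise the angular integral is $O(|y|^{-(d-1)/2})$, and $d\ge2$. Hence, for large $\lambda$,
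$$\kappa(\theta,\theta)\ge c,\qquad|\kappa(\theta,\theta')|\le C(\lambda|\sigma-\sigma'|)^{-1/2}. \tag{6}$$
Equation (2) also gives $|\hat\psi_\theta|\le C\lambda^{-d/2}$. By Plancherel's theorem, for each $\sigma$ and each $u\in L_2$,
$$\int_{\mathbb R^d}\langle\psi_{(\mu,\sigma)},u\rangle^2d\mu\le C\|u\|^2/M. \tag{7}$$
Bound one factor of $|\kappa|^3$ by (6), and integrate the other two in $\mu$ by (7). This yields
$$\iint|\kappa|^3\,d\pi\,d\pi\le CM^{-1}\lambda^{-1/2}. \tag{8}$$

*Step 2: the covariance operator has many large eigenvalues.* Let $\Sigma=\int\psi_\theta\otimes\psi_\theta\,d\pi$. By (6) and (7), $\operatorname{tr}\Sigma\ge c_2$ and $\|\Sigma\|_{\rm op}\le C/M$.

By Lemma 3.4, for any integer $L$ all the $\psi_\theta$ lie within $CL^{-s/d}$ of one subspace of dimension at most $LM$. For a large constant $L$, the first $LM$ eigenvalues of $\Sigma$ therefore sum to at least $c_2/2$. Those among them below $c_2/(4LM)$ contribute at most $c_2/4$. So at least $cM$ eigenvalues are at least $c/M$.

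Intersect the span of the corresponding eigenvectors with $\psi_\pi^\perp$. We obtain a subspace $V$ of dimension $\ell\ge cM$ on which $\|\Sigma u\|\ge c\|u\|/M$. Let $\Pi$ be the orthogonal projection onto $V$.

*Step 3: positive weights imitate Gaussian weights.* Let $Z$ be the isonormal Gaussian process on $L_2(\mathbb R^d)$, so that $\mathrm EZ(u)Z(v)=\langle u,v\rangle$. Set $\beta^2=\frac14\log\lambda$ and
$$Y_\theta=Z(\psi_\theta),\qquad W_\theta=\exp\left(\beta Y_\theta-\tfrac12\beta^2\|\psi_\theta\|^2\right),$$
$$U=\Pi\int Y_\theta\psi_\theta\,d\pi,\qquad Q=\int(W_\theta-1-\beta Y_\theta)\psi_\theta\,d\pi .$$
We have $\mathrm EW_\theta=1$, $\mathrm EW_\theta W_{\theta'}=e^{\beta^2\kappa}$ and $\mathrm EW_\theta Y_{\theta'}=\beta\kappa$. Since $|\kappa|\le1$, (8) gives
$$\mathrm E\|Q\|^2=\iint\kappa\,(e^{\beta^2\kappa}-1-\beta^2\kappa)\,d\pi\,d\pi\le\beta^4e^{\beta^2}\iint|\kappa|^3\,d\pi\,d\pi=o(1/M).$$
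By Markov's inequality, the event $\mathcal E=\{W_\pi\le4,\ \|Q\|\le M^{-1/2}\}$ has probability at least $1/2$ for large $M$. On $\mathcal E$,
$$dG=\left(1+\frac{W_\theta-W_\pi}{4}\right)d\pi$$
is a probability measure. Because $\Pi\psi_\pi=0$,
$$\Pi\psi_G=\tfrac14(\beta U+\Pi Q). \tag{9}$$

*Step 4: selection.* For $u\in V$ we have $\langle U,u\rangle=Z(\Sigma u)$. So $U$ is Gaussian in $V$ with covariance at least $(c/M)^2I$. Multiplying the maximum of its density by the volume of a ball, we see that any ball of radius $r$ has probability at most $(CrM/\sqrt\ell)^\ell$. This is at most $e^{-\ell}$ for $r=c_3M^{-1/2}$ with $c_3$ small.

We can therefore select greedily at least $e^\ell/2$ outcomes in $\mathcal E$ whose values of $U$ are $r$-separated. By (9), the corresponding measures satisfy
$$\|\psi_G-\psi_{G'}\|\ge\frac{c_3\beta-2}{4\sqrt M}\ge c\sqrt{\frac{\log M}{M}}.$$
Apply Lemma 3.1 to the family $\psi_\theta$ to replace each $G$ by a measure with at most $k=\lceil CM/\log M\rceil$ atoms. For large $C$, half of the separation is retained. Since $S$ is bounded, the new measures satisfy
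$$\|f_G-f_{G'}\|\ge c\lambda^{-s}\sqrt{\log M/M}=c\delta_M .$$
Finally, apply Lemma 3.5 with a small constant multiple of $M$. It covers $\bar{\mathcal G}$ by $e^{\ell/2}$ balls of radius $C\delta_M$. One of these contains at least $e^{\ell/2}/2$ of our densities. $\square$

**Remark 4.1** Fix $a>0$. For $N^a\le n\le M_N/\log N$, the rate (5) is of order $n\log N/N$, with constants depending also on $a$. For fixed $n\ge\lfloor p/2\rfloor+2$ it is of order $\log\log N/N$. So the bound $O(nd/N)$ does not hold uniformly for any estimator, even with the twice continuously differentiable kernel $p=3$. This does not contradict the asymptotic statement in [22], where the required sample size may depend on the target.

**Remark 4.2** By (4), the optimal rate over $\bar{\mathcal G}$ is attained exactly when $n$ is at least of order $(N/M_N)^{d/(d+2s)}$. Larger values of $n$ do not worsen it. For the Epanechnikov kernel in the plane the threshold is $N^{2/7}(\log N)^{-4/35}$, compared with the choice $N^{1/2}$ in [22].

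**Remark 4.3** Siegel and Xu [19] prove that the convex hull of a family in a Hilbert space, parameterized with Hölder smoothness $s$ by a compact $q$-dimensional manifold, is covered by $2^M$ balls of radius $CM^{-1/2-s/q}$. For integer $p$ and a known scale this applies with $q=d$ (see the paragraph before (12)). The bound $R_N\le C\inf_\varepsilon(\varepsilon^2+N^{-1}\log\mathcal N(\cdot,\varepsilon))$ of [21] then gives risk $O(N^{-(d+2s)/(2d+2s)})$. The logarithm in (4) is thus the price of the unknown scale.

**Remark 4.4** The minimax lower bounds also hold without the background, at the cost of one more component. Carry out the constructions in a smaller parameter set on which $|\mu|+\sigma<\tau'$, and replace $\eta$ by a multiple of $K_{(0,\tau')}$. This function is bounded below wherever the constructed densities differ, so (1) still applies to them.

## 5 Learning Algorithm

The likelihood over $\mathcal G_n$ is not concave in the parameters, and the EM algorithm may stop at a local maximum. The rate (4) can be reached without solving that problem.

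Choose a grid of $N^C$ points in $\Theta$ such that each member of $\bar{\mathcal G}$ is uniformly within $1/N$ of a mixture on the grid. Maximize the average log-likelihood over the grid weights, to accuracy $M_N/N$. This is a concave problem on a simplex. For $f\in\bar{\mathcal G}$, Lemma 3.3 and inequality (10) below show that the result has risk $O(M_N/N)$.

Next reduce the number of components to $n$ by the procedure in the proof of Theorem 4.1(a). There are $O(\log N)$ rounds, each requiring a singular value decomposition and a vertex of a polytope. The final mixture has risk $O(n^{-1-2s/d}+M_N/N)$, for every kernel of smoothness $s$.

## 6 Discussion

For radial beta kernels with integer exponent in dimension $d\ge2$, Theorems 4.1 to 4.3 determine up to constants how far the approximation and estimation terms of [22] can be improved in the worst case. The approximation term improves by a power of $n$. In the estimation term, the parameter count must be replaced by $n\log(n\log N)$, until this saturates at $M_N$.

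Some questions are not settled here. We have not tracked the dependence of the constants on $d$ or $\tau$, and the Hellinger upper bounds use the background. The proof of Lemma 4.1 uses the curvature of the kernel's edge, so it does not cover $d=1$, product kernels or the Gaussian kernel.

## A Proofs of the Main Theorems

**Proof of Theorem 4.1(a):** Let $G$ have $m\ge20$ atoms $\theta_i$ with weights $w_i$. Let $I$ index the $\lceil m/2\rceil$ lightest atoms, so that $w_i\le2/m$ on $I$. Apply Lemma 3.4 with $M=\lfloor m/10\rfloor$, and define $\Lambda z=\sum_{i\in I}w_iz_ih_{\theta_i}$ for $z\in\mathbb R^I$. The squared Hilbert-Schmidt norm of $\Lambda$ is at most $Cm^{-1-2s/d}$.

Consider the subspace of vectors $z$ that are orthogonal to the first $M$ right singular vectors of $\Lambda$ and satisfy
$$\sum_{i\in I}w_iz_i=0,\qquad\sum_{i\in I}w_iz_iT_MK_{\theta_i}=0 .$$
Its dimension is at least $m/2-2M-1\ge m/4$. A vertex $z$ of its intersection with $[-1,1]^I$ thus has at least $m/4$ coordinates equal to $\pm1$. After a change of sign, at least $m/8$ of them equal $-1$.

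Replace $w_i$ by $w_i(1+z_i)$ for $i\in I$. The result is a probability measure with at most $7m/8$ atoms. The density changes by $\Lambda z$, and
$$\|\Lambda z\|^2\le\|\Lambda\|_{\rm HS}^2\,|z|^2/M\le Cm^{-1-2s/d}.$$
For $n\ge20$, repeat until at most $n$ atoms remain. The $L_2$ errors are dominated by a geometric series with sum $Cn^{-1/2-s/d}$. Finite mixtures are dense in $\bar{\mathcal G}$, and the case $n<20$ only affects the constant. $\square$

**Proof of Theorem 4.1(b):** Let $G_0$ be uniform on $\{|\mu|\le r\}\times\{\tau\}$, where $r$ is a small constant, and let $f=f_{G_0}$. We first show that larger scales do not help to approximate $f$.

Let $t_0$ be the first positive zero of $J_{d/2+p}$, which is simple. With $e_1$ the first coordinate vector, the function $u_1(x)=-\cos(t_0x_1/\tau)$ satisfies
$$\langle u_1,K_\theta\rangle=-\hat K(t_0\sigma e_1/\tau)\cos(t_0\mu_1/\tau).$$
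This vanishes at $\sigma=\tau$. For small $r$ it is at least $c(\sigma-\tau)$ on $\Theta_0=\{\theta\in\Theta:|\mu|+\sigma<\tau+2r\}$.

Let $u_2$ be the indicator of $\{|x|>\tau+r\}$. Then $\langle u_2,K_\theta\rangle$ is nonnegative, vanishes on the support of $G_0$, and has a positive minimum on $\Theta\setminus\Theta_0$. For large $C$, the function $u=u_1+Cu_2$ therefore satisfies $\langle u,K_{G_0}\rangle=0$ and $\langle u,K_\theta\rangle\ge c(\sigma-\tau)$ on all of $\Theta$. Hence, for every $G$,
$$\int(\sigma-\tau)\,dG\le C\|f_G-f\|.$$
Let $G$ have at most $n$ atoms, and obtain $G'$ by setting all its scales to $\tau$. Since $K$ is Lipschitz, $\|f_{G'}-f\|\le C\|f_G-f\|$.

It remains to treat the single scale $\tau$. Regard $\nu=G_0-G'$ as a measure on $\mathbb R^d$. Put $b=s+d/2$ and $\|v\|_{(a)}^2=\int(1+|\xi|)^{2a}|\hat v|^2$. Choose a compactly supported $v_0\in L_2$ with $\hat v_0\asymp(1+|\xi|)^{-b}$. One may take the inverse Fourier transform of $(1+|\xi|^2)^{-b/2}$, multiplied by a smooth cutoff whose Fourier transform is nonnegative.

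By (2), $|\hat K(\tau\xi)|\ge c\,\hat v_0(\xi)$ on the set $\{|\xi|\ge C,\ |\cos(\tau|\xi|-\vartheta)|\ge1/2\}$. Lemma B.3, applied to this set and to $v_0*\nu$, gives
$$\|f_{G'}-f\|\ge c\|\nu\|_{(-b)}.$$

We finish with Bakhvalov's argument [1]. Divide a fixed cube inside $\{|\mu|\le r\}$ into between $2n$ and $Cn$ equal cubes. In each cube whose interior contains no atom of $G'$, place a rescaled copy of a fixed smooth nonnegative bump of height one. The sum $v$ satisfies $\int v\,d\nu\ge c$. It also satisfies $\|v\|_{(b)}\le Cn^{b/d}$, by interpolation between integer orders. By duality $\|\nu\|_{(-b)}\ge cn^{-b/d}$, and (1) completes the proof. $\square$

**Proof of Theorem 4.2(a):** We bound $\Omega$ for $\mathcal H=\bar{\mathcal G}$, which also bounds it for every subclass. Let $Z_N(u)=N^{-1}\sum_i\epsilon_iu(x_i)$, with independent random signs $\epsilon_i$. The logarithm is Lipschitz on $[\eta,B]$, so symmetrization and contraction give $\Omega(\rho)\le C\,\mathrm E\sup|Z_N(g-g_0)|$.

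For $g=f_G$ and $g_0=f_{G_0}$, write
$$g-g_0=T_M(g-g_0)+h_G-h_{G_0}.$$
The first term lies in a ball of radius $C\rho$ in a space of dimension at most $M$, so it contributes at most $C\rho\sqrt{M/N}$. The others contribute at most $2\,\mathrm E\sup_\theta|Z_N(h_\theta)|$. Round $\theta$ to a net of $N^C$ points, with uniform error $1/N$, and apply Bernstein's inequality with a union bound. We obtain
$$\Omega(\rho)\le C\left(\rho\sqrt{\frac MN}+M^{-s/d}\sqrt{\frac{\log N}N}+\frac{\log N}N\right). \tag{10}$$
For $M=\lceil M_N\rceil$ the last two terms are $O(M_N/N)$, so (3) holds with $H=M_N$. Apply Lemma 3.3 with $g_0$ the member of $\mathcal G_n$ nearest to $f$. $\square$

**Proof of Theorem 4.2(b):** We show that for all $n$ and $N$ larger than a constant,
$$R_N(\mathcal G_n)\ge c\min\{n\log n,M_N\}/N. \tag{11}$$
Take $M=\lfloor c_1\min\{n\log n,M_N\}\rfloor$. For small $c_1$, the densities $f_j$ of Lemma 4.1 have at most $n-1$ components. Since $M\le M_N$, we have $\delta_M^2\ge cM/N$. Hence $w=c_2\sqrt{M/N}/\delta_M$ is at most one for small $c_2$.

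Fix $g\in\mathcal G_1$. The densities $(1-w)g+wf_j$ belong to $\mathcal G_n$, number at least $e^{cM}$, and have pairwise distances of order $c_2\sqrt{M/N}$. For small $c_2$, Lemma 3.2 gives (11).

Taking $n$ large yields $R_N(\bar{\mathcal G})\ge cM_N/N$. Bounded values of $N$ are covered because $R_N$ is nonincreasing. An estimator with values in $\mathcal G_n$ also has risk at least $A_n(f)$. Theorems 4.1 and 4.2(a) now give all the assertions. $\square$

For integer $p$ we need one more fact. The derivatives of $K_\theta$ of order $p$ in $\theta$ are smooth functions multiplied by the indicator of the ball $|x-\mu|<\sigma$. They are therefore Hölder continuous in $\theta$, with exponent $1/2$, as elements of $L_2$. If $\mathrm{Tay}_{\bar\theta}$ denotes the Taylor polynomial of $\theta\mapsto K_\theta$ of degree $p$ at $\bar\theta$, it follows that
$$\|K_\theta-\mathrm{Tay}_{\bar\theta}(\theta)\|\le C|\theta-\bar\theta|^s. \tag{12}$$

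**Proof of Theorem 4.3, upper bound:** In view of Theorem 4.2(a) and Lemma 3.3, it suffices to verify (3) for $\mathcal H=\mathcal G_n$ and $H=n\log(n\log N)$. We apply Lemma B.2 to the functions $\log(g/g_0)$.

Rounding weights and parameters shows that their entropy in the supremum norm is at most $Cn\log(C/\varepsilon)$. So the second term in Lemma B.2 is $O(n/N)$.

For $\rho\ge N^{-1/2}$ and $\varepsilon\le\rho$, Lemma B.5 bounds the $L_2$ entropy by $C(H+n\log(\rho/\varepsilon))$. So the first term is $O(\rho\sqrt{H/N})$. Together these give (3). $\square$

**Proof of Theorem 4.3, lower bound:** We may assume that $N$ is large. If $n>\sqrt{\log N}$, the claim follows from (11). Otherwise put $m=\lfloor p/2\rfloor+1$ and $q=n-m\ge cn$. It suffices to show that $R_N(\mathcal G_n)\ge cq\log\log N/N$.

Identify a real number $t$ with the parameter $(te_1,\tau)$. For $t>0$ let $u_t=t^{-s}(K_t-\mathrm{Tay}_0(t))$. Then
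$$\hat u_t(\xi)=t^{-s}\hat K(\tau\xi)\Big(e^{-it\xi_1}-\sum_{j\le p}\frac{(-it\xi_1)^j}{j!}\Big),\qquad|\hat u_t(\xi)|\le C|\xi|^{-d/2}\min\{t|\xi|,\,1/(t|\xi|)\}^{1/2}.$$
The inequality gives $|\langle u_t,u_{t'}\rangle|\le C(t'/t)^{1/4}$ for $t'\le t$. Integrating the identity over $1\le t|\xi|\le2$, with (2) and the Riemann-Lebesgue lemma, gives $\|u_t\|\ge c$ for small $t$. Consequently, if $t$ runs over the small members of a geometric sequence with a large enough constant ratio, the Gram matrix is diagonally dominant and
$$\Big\|\sum_tz_tu_t\Big\|^2\asymp\sum_tz_t^2. \tag{13}$$

Let $\varepsilon^2=c_1\log\log N/N$, and define $h$ by $\varepsilon=h^{p+1/4}$. The geometric sequence has $L\asymp\log N$ members in $[h^{1/3},h^{1/4}]$. For each set $J$ of $q$ of them, put $\nu_J=\varepsilon\sum_{t\in J}t^{-s}\Delta_t$, where $\Delta_t$ is the unit mass at $t$. For $0\le j\le p$,
$$\int(t/h)^j\,d\nu_J\le q\varepsilon h^{-p-1/6}=qh^{1/12}\to0. \tag{14}$$

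Fix a probability measure with $m$ distinct atoms in $(-1,1)$, and let $\Gamma$ be its dilation by $h$. At the fixed measure, the map from weights and atoms to moments of orders $0,\dots,2m-1$ has a nonsingular Jacobian, of confluent Vandermonde type. Since $p\le2m-1$, the inverse function theorem and (14) give a positive $m$-atom measure $\Gamma_J$ on $[-h,h]$ such that $G_J=\Gamma_J+\nu_J$ has the same moments of orders $0,\dots,p$ as $\Gamma$.

Thus $f_{G_J}\in\mathcal G_n$. The Taylor polynomials cancel, and (12) gives
$$f_{G_J}=f_\Gamma+\varepsilon\sum_{t\in J}u_t+O(h^s)\quad\text{in }L_2,\qquad h^s=o(\varepsilon).$$
A given $J$ shares at least $q/2$ elements with at most $2^q\binom L{\lfloor q/2\rfloor}$ sets. Since $q\le C\sqrt L$, greedy selection gives $e^{cq\log\log N}$ sets, any two of which share fewer than $q/2$ elements. By (13), the corresponding densities have pairwise distances of order $\varepsilon\sqrt q$. For small $c_1$, Lemma 3.2 completes the proof. $\square$

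## B Technical Lemmas

The first three lemmas are quoted. In the first two, $\mathcal U$ is a class of bounded functions that contains zero and is separable in the supremum norm, and $\Xi=\sup_{u\in\mathcal U}|(P_N-P)u|$.

**Lemma B.1 (Talagrand's inequality; see [4])** *If $|u|\le b$ and $Pu^2\le v^2$ on $\mathcal U$, then $\Xi\le2\mathrm E\Xi+Cv\sqrt{t/N}+Cbt/N$ with probability at least $1-e^{-t}$.*

**Lemma B.2 (Chaining with Bernstein's inequality [20])** *Let $H_2$ and $H_\infty$ be the logarithms of the covering numbers of $\mathcal U$ in $L_2(P)$ and in the supremum norm. Then*
$$\mathrm E\Xi\le\frac C{\sqrt N}\int_0^\infty\sqrt{H_2(\varepsilon)}\,d\varepsilon+\frac CN\int_0^\infty H_\infty(\varepsilon)\,d\varepsilon .$$

**Lemma B.3 (Logvinenko-Sereda; see [12])** *Let $E\subset\mathbb R^d$ occupy at least a fixed positive fraction of every cube of some fixed size. Then $\int_E|\hat u|^2\ge c\int|\hat u|^2$ for all $u\in L_2$ supported in a fixed ball.*

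In the last two lemmas, $d\ge2$ and $K$ is a beta kernel with integer $p$. The first shows that a component far from all those of $G_0$ cannot be concealed by the other components of $G$.

**Lemma B.4** *Let $G$ and $G_0$ have at most $n$ atoms each. If an atom $\theta$ of $G$ has weight $w$ and distance $t$ from the support of $G_0$, then $wt^s\le(2n)^C\|f_G-f_{G_0}\|$.*

**Proof:** Assume $t>0$, and put $t_0=\min(t,\tau/10)\ge ct$. Call an atom of $G$ or $G_0$ *far* if its distance from $\theta=(\mu,\sigma)$ is at least $t_0$, and *near* otherwise. Near atoms belong only to $G$.

For a far atom $(\mu',\sigma')$ and a unit vector $\omega$,
$$|\mu+\sigma\omega-\mu'|^2-\sigma'^2=2\sigma\,\omega\cdot(\mu-\mu')+|\mu-\mu'|^2+\sigma^2-\sigma'^2 .$$
This is an affine function of $\omega$ whose coefficient vector has norm at least $ct_0$. As $d\ge2$, its absolute value is below $\gamma t_0$ for at most a fraction $C\sqrt\gamma$ of all directions. Take $\gamma=c/n^2$. Then, for at least half of all directions, the segment
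$$\{\mu+y\omega:|y-\sigma|\le r\},\qquad r=c_1t_0/n^2,$$
meets the boundary sphere of no far component. Here $c_1$ is a small constant.

Fix such a direction and put $F(y)=(f_G-f_{G_0})(\mu+y\omega)$. The point $\mu$ is interior to the support of every near component. So on $|y-\sigma|\le r$, the function $F$ equals a polynomial of degree at most $2p$ plus
$$\sum_{i\ \rm near}w_i\alpha_i(y-a_i)^p(b_i-y)_+^p,$$
where $\alpha_i\asymp1$ and $-C\le a_i<0$. For the atom $\theta$ itself, $b_i=\sigma$.

Choose open intervals $I_-\subset(\sigma-r,\sigma)$ and $I_+\subset(\sigma,\sigma+r)$, each of length $r/n$, that contain no $b_i$. On them $F$ agrees with polynomials $F_-$ and $F_+$ of degree at most $2p$, and
$$F_--F_+=\sum w_i\alpha_i(y-a_i)^p(b_i-y)^p,$$
where the sum is over the $b_i$ lying between the two intervals. The $p$-th derivative of each summand at $y=\sigma$ is
$$(-1)^pw_i\alpha_i\left(p!\,(\sigma-a_i)^p+O(r)\right).$$
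For small $c_1$ these all have the same sign, so $cw\le|F_-^{(p)}(\sigma)|+|F_+^{(p)}(\sigma)|$.

Rescale $I_\pm$ to unit length, which places $\sigma$ within distance $n$ of it. The equivalence of norms on polynomials of degree at most $2p$ gives
$$|F_\pm^{(p)}(\sigma)|\le(2n)^Cr^{-p-1/2}\|F\|_{L_2(I_\pm)}.$$
Square the resulting bound on $w$ and integrate over the chosen directions, in polar coordinates about $\mu$. The Jacobian is bounded below because $y\ge\tau/2$. This gives $wr^s\le(2n)^C\|f_G-f_{G_0}\|$, and the lemma follows. $\square$

**Lemma B.5** *For $g_0\in\mathcal G_n$ and $0<\varepsilon\le\rho$,*
$$\log\mathcal N\big(\{g\in\mathcal G_n:\|g-g_0\|\le\rho\},\,\varepsilon\big)\le Cn\log(2n\rho/\varepsilon)+n\log\log(e+1/\varepsilon).$$

**Proof:** Write $g=f_G$ and $g_0=f_{G_0}$. Put $L=2n\rho/\varepsilon$ and $\varepsilon'=c\varepsilon/n$ with $c$ small. To each atom $\theta$ of $G$, with $w$ and $t$ as in Lemma B.4, we assign a point $\bar\theta\in\Theta$ such that $w|\theta-\bar\theta|^s\le\varepsilon'$.

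If $t^s\le\varepsilon'$, take the nearest atom of $G_0$. Otherwise $2^{-j-1}<t\le2^{-j}$ for one of $O(\log(e+1/\varepsilon'))$ integers $j$. By Lemma B.4 it then suffices to take $\bar\theta$ from a net of mesh $2^{-j}L^{-C}$ in the $2^{-j}$-neighbourhood of the support of $G_0$. All the points $\bar\theta$ therefore lie in one set, independent of $G$, of size at most $L^C\log(e+1/\varepsilon)$.

Given the at most $n$ chosen points, (12) places $g$ within $\varepsilon/4$ of the span of the constant function and the derivatives of $K_\theta$ of order at most $p$ at those points. This space has dimension at most $Cn$. Its part within $2\rho$ of $g_0$ is covered by $(C\rho/\varepsilon)^{Cn}$ balls of radius $\varepsilon/4$. Multiplying by the number of choices of the points proves the lemma. $\square$
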